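# PERIODIC IMAGES AND LOCAL RECOGNITION IN NOISE FOR PERFECT HOMOGENEOUS GRAMMARS

Claude

*Autonomous unpublished manuscript*

We consider noncontradictory translation-invariant grammars, in any dimension, whose linear programming bound is exact for all periodic weights on signals and structural elements. Perfect grammars have this property. It is proved that such a grammar has a periodic optimal image for every periodic signal. For bounded signals produced from independent noise by a translation-invariant transformation, a feasible image that is asymptotically within ε per site of the optimum is computed in parallel time independent of the size of the field.

## THE PRESENT STATE OF TWO-DIMENSIONAL PROGRAMMING

Schlesinger [1] described sets of images by local constraints on visible and hidden symbols. He bounded the greatest similarity between a real and an ideal image by a linear program, which has since become a standard tool of image analysis [2]. He called a grammar *perfect* if elimination of unsupported symbols (arc consistency) detects every contradictory subgrammar, and he proved that the bound is exact for such grammars.

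Two hopes accompany these results. One is that useful sets of images have small grammars. Indeed, the examples in [1] repeat the same few rules throughout the field; we call such grammars *homogeneous*. The other is that images can be analyzed by a parallel machine organized like the field itself. Whether perfection makes this possible is not answered by the work known to us, for three reasons.

1. Every finite set of images has a perfect grammar [1], but the construction simply stores the images. Later criteria of exactness [3] concern families of relations that may be placed on an arbitrary graph. They do not cover a grammar that is exact because of the way its relations are arranged on the lattice.

2. Homogeneous rules can enforce order at all scales. Wang [4] conjectured that rules satisfiable on the plane are satisfiable periodically, and Berger [5] and Robinson [6] gave counterexamples. This is a direct obstacle to local computation, since a periodic array of processors with bounded fields of view gives a periodic answer to a periodic signal. Positive results are known for rules defining groups [7], for certain classes of periodic constraint problems [8], and for translational tilings of $\mathbb Z^2$ by one tile [9]. The last result fails in high dimension [10]. The linear program has appeared in tiling theory as a necessary condition of solvability [11].

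3. The usual approximation algorithms cut the field into blocks and discard what lies between them [12, 13]. When the couplings are prohibitions, the resulting array need not be generated by the grammar at all.

In the present article these obstacles are removed for *exact* homogeneous grammars. These are the noncontradictory grammars whose bound is exact for all periodic weights, including weights on hidden symbols. They include the noncontradictory perfect grammars. No closure property of the relations is assumed, and the dimension is arbitrary.

Theorem 1 states that an exact grammar has a periodic optimal image for every periodic signal. In particular, it satisfies Wang's conjecture. Theorem 3 concerns bounded random signals obtained from independent noise by a translation-invariant transformation. For each such signal there is a fixed periodic scaffold whose blocks can be filled independently of one another. The result is always feasible, and on large fields it almost surely loses an arbitrarily small amount per site. Theorem 2, which holds for every noncontradictory homogeneous grammar, connects the two by passing from such a random signal to periodic ones.

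Two ideas are borrowed. The dilation of annihilating polynomials in Lemma 2 is taken from Kari and Szabados [14]. Cutting off a solution of linear difference equations through a parametrization is familiar from the theory of multidimensional systems [15]. The concentration inequalities we use can be found in [16].

## HOMOGENEOUS GRAMMARS

Fix $d\ge1$. Points of $\mathbb Z^d$ are called *sites*, and distances between them are measured in the maximum norm. The *field* is $T=\mathbb Z^d\times\{1,\dots,k\}$, and its elements are *cells*. Some of the $k$ layers form the visual field and the others form the description field.

Each cell $t$ has an alphabet $Z(t)$ of at most $A$ symbols, where $A\ge2$. Certain pairs of distinct cells are *adjacent*, and each such pair has a set $ZZ(t,t')$ of feasible pairs of symbols, called *arcs*. The grammar $G$ is *homogeneous* if these data are invariant under translations and the sites of adjacent cells are at distance at most $r$, for some $r\ge1$.

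A *vertex* is a pair $\sigma=(a,t)$ with $a\in Z(t)$. Its site is $s(\sigma)$, and its translate by $\gamma\in\mathbb Z^d$ is $\sigma+\gamma$. The set of vertices is $\Sigma$, and $\kappa$ is the number of vertices at one site.

A *variant* selects one symbol in every cell. We identify it with its indicator vector $z\in\{0,1\}^\Sigma$. It is *feasible* if the symbols selected in adjacent cells form arcs. The set $X$ of feasible variants is compact in the product topology. A *feasible image* is the restriction of a feasible variant to the visual field.

Put $B_n=\{0,\dots,n-1\}^d$, and let $G_n$ be the restriction of $G$ to the cells with sites in $B_n$. No boundary condition is imposed. A *subgrammar* is obtained by discarding vertices and arcs. It is *nonempty* if every cell retains a vertex. It is *undiminishable* if retained arcs have retained ends and every retained vertex has a retained arc to each adjacent cell. A finite grammar is *perfect* if each nonempty undiminishable subgrammar has a feasible variant [1]. We call $G$ perfect if $G_n$ is perfect for arbitrarily large $n$.

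A *fractional variant* is a vector $\alpha\in[0,1]^\Sigma$ with two properties:

- in every cell it is a probability distribution;
- on every adjacent pair it gives the marginals of some distribution $\beta$ on $ZZ(t,t')$.

The set $P$ of fractional variants is compact and convex, and its $0/1$ points are exactly the feasible variants. We assume throughout that $P\neq\emptyset$, since otherwise the grammar is contradictory.

Describe the polytope of each cell and of each adjacent pair by finitely many rational inequalities, in the same way for all translates, writing equations as pairs of inequalities. Then
$$P=\{\alpha:\ \ell(\alpha)\ge0\ \text{ for all }\ell\in\mathcal L\}.$$
Here $\mathcal L$ consists of the translates of finitely many affine functions, each involving sites at mutual distance at most $r$. We say that $\ell$ is *tight* at $\alpha$ if $\ell(\alpha)=0$.

A real image enters through its *signal*, a bounded function $q:\Sigma\to\mathbb R$. In [1], $q(\sigma)$ is the local similarity when $\sigma$ lies in the visual field and is zero otherwise. We allow weights in all layers. The similarity on a finite set of sites $U$ and the mean similarity are
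$$F_U(q,\alpha)=\sum_{s(\sigma)\in U}q(\sigma)\alpha(\sigma),\qquad F(q,\alpha)=\limsup_{n\to\infty}n^{-d}F_{B_n}(q,\alpha).$$

The letter $\Lambda$ always denotes a subgroup $N\mathbb Z^d$ with $N\ge1$. An object is *periodic* if it is invariant under some $\Lambda$. For $E\subseteq P$, the set of $\Lambda$-periodic points of $E$ is written $E^\Lambda$.

Let $q$ be $\Lambda$-periodic and let $\alpha\in P$. The averages of $\alpha(\cdot+\gamma)$ over $\gamma\in\Lambda\cap B_n$ have a limit point $\bar\alpha\in P^\Lambda$ with $F(q,\bar\alpha)=F(q,\alpha)$. We refer to this as *averaging*. It shows that
$$K(q):=\max_{\alpha\in P}F(q,\alpha)=\max_{\alpha\in P^\Lambda}F(q,\alpha).$$
The last problem is a finite linear program. It is the periodic form of the program dual to the minimization of the potential function in [1].

## EXACT GRAMMARS. EXAMPLES

**Definition 1.** A homogeneous grammar with $P\ne\emptyset$ is *exact* if $\sup_{z\in X}F(q,z)=K(q)$ for every periodic signal $q$.

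Taking $q=0$ shows that $X\ne\emptyset$ for an exact grammar. The competing variants $z$ in the definition are not required to be periodic.

**Definition 2.** A *$\Lambda$-periodic face* is a nonempty set of the form
$$E=\{\alpha\in P:\ \ell(\alpha)=0\text{ for all }\ell\in\mathcal L'\},$$
where $\mathcal L'\subseteq\mathcal L$ is invariant under $\Lambda$.

By averaging, $E^\Lambda$ is a nonempty polytope.

**Lemma 1.** (a) For every periodic $q$ there is a periodic face on which $F(q,\cdot)$ is identically equal to $K(q)$.

(b) A homogeneous grammar with $P\ne\emptyset$ is exact if and only if every periodic face contains a feasible variant.

*Proof.* (a) Let $q$ be $\Lambda$-periodic, let $\alpha^0$ be optimal in $P^\Lambda$, and let $E$ be defined by all inequalities tight at $\alpha^0$. The other inequalities take only finitely many values at $\alpha^0$, all positive. Hence, for $\alpha\in E^\Lambda$ and small $\tau>0$, the point $\alpha^0+\tau(\alpha^0-\alpha)$ lies in $P^\Lambda$. Optimality of $\alpha^0$ gives $F(q,\alpha)=K(q)$. Averaging extends this equality to all of $E$.

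(b) Sufficiency follows from (a). For necessity, let $E$ be given by a $\Lambda$-invariant family $\mathcal L'$. Let $-q(\sigma)$ be the sum of the coefficients of $\alpha(\sigma)$ in the functions of $\mathcal L'$. This signal is periodic. Summing over the functions that involve only sites of $B_n$, we have, for a constant $c$,
$$\sum_{\ell\in\mathcal L'\text{ in }B_n}\ell(\alpha)=cn^d-F_{B_n}(q,\alpha)+O(n^{d-1}).$$
The left side is nonnegative on $P$ and zero on $E$, so $K(q)=c$.

By exactness, for every $\delta>0$ some feasible variant makes the left side at most $\delta n^d$ for arbitrarily large $n$. The positive values of the functions $\ell$ at $0/1$ points are bounded away from zero. Therefore, for each $R$, some feasible variant makes all of $\mathcal L'$ tight within distance $R$ of a point of $\Lambda$. Translate that point to the origin and let $R\to\infty$. A limit variant lies in $E$. Q.E.D.

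**Assertion.** A perfect homogeneous grammar with $P\ne\emptyset$ is exact.

*Proof.* Let $\alpha$ lie in a periodic face $E$, and choose the distributions $\beta$ for $\alpha$. Retain the vertices and arcs of positive probability. On every cube this gives a nonempty undiminishable subgrammar. By perfection and compactness, some $z\in X$ uses only retained vertices and arcs.

An affine function that is nonnegative on a polytope and vanishes at a mixture also vanishes at each constituent of the mixture. Thus every inequality tight at $\alpha$ is tight at $z$, and $z\in E$. Q.E.D.

The same argument applies whenever, for arbitrarily large $n$, each fractional variant of $G_n$ is a mixture of feasible ones. We give three examples.

1. Suppose that the alphabets are linearly ordered and each $ZZ(t,t')$ is closed under coordinatewise minimum and maximum. Uncrossing allows each $\beta$ to be chosen with a chain as its support. The least retained symbols then form a variant that uses only retained arcs, so the grammar is exact. The edge and moving-edge grammars of [1] are of this kind.

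2. For domino tilings, let a hidden cell indicate the partner of each square, and let a visible cell indicate whether two neighboring squares are joined. Fractional variants are fractional perfect matchings of the square lattice. By Hall's theorem, the support of each contains a perfect matching. This grammar is also exact.

3. Let layer $i$ have the alphabet $\mathbb Z/p_i\mathbb Z$, where the $p_i$ are distinct primes, and let the only rule be that the symbol increases by one at each step to the right. The adjacency graph is a forest, so the grammar is perfect [1]. Every feasible variant has least horizontal period $p_1\cdots p_k$. Thus the period of an optimal variant can far exceed the period of the signal.

## PERIODIC IDEAL IMAGES

We shall measure a periodic face by the dimension of an algebraic set, and show that this dimension can always be lowered by enlarging the period.

Let $E$ be a $\Lambda$-periodic face with $X\cap E\neq\emptyset$. Let $e_\sigma$ be the function $z\mapsto z(\sigma)$ on $X\cap E$. Denote by $M(E)$ the rational linear span of these functions and the constant function $\mathbf 1$.

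Write the group ring $\mathbb Q[\Lambda]$ as a ring of Laurent polynomials with monomials $x^\gamma$. Translation makes $M(E)$ a finitely generated $\mathbb Q[\Lambda]$-module, with
$$x^\gamma e_\sigma=e_{\sigma+\gamma},\qquad x^\gamma\mathbf 1=\mathbf 1 .$$
Let $J(E,\Lambda)$ be its annihilator. Let $V(E,\Lambda)$ be the zero set of this ideal in the group of characters $\operatorname{Hom}(\Lambda,\mathbb C^*)\cong(\mathbb C^*)^d$. Since $\mathbf 1\neq0$, the trivial character belongs to $V(E,\Lambda)$.

For $\Lambda'\subseteq\Lambda$, the map
$$\mathbb Q[\Lambda']/J(E,\Lambda')\longrightarrow\mathbb Q[\Lambda]/J(E,\Lambda)$$
is injective and finite. Hence $V(E,\Lambda')$ is the image of $V(E,\Lambda)$ under restriction of characters, which is a finite morphism. It follows that each irreducible component of $V(E,\Lambda')$ is the image of a component of $V(E,\Lambda)$. It also follows that
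$$\dim{}_*E:=\dim V(E,\Lambda)\in\{0,\dots,d\}$$
does not depend on the choice of $\Lambda$.

**Lemma 2.** Every irreducible component of $V=V(E,\Lambda)$ contains a character of finite order.

*Proof.* Choose generators of $J=J(E,\Lambda)$ with integer coefficients. Let the positive integer $b$ bound the sum of the absolute values of the coefficients of each generator. For a polynomial $f$, let $f^{[m]}$ be obtained by replacing each $x^\gamma$ with $x^{m\gamma}$.

Suppose that $f\in J$ has integer coefficients and obeys the bound $b$, and let $p>b$ be prime. We have $f^{[p]}\equiv f^p\pmod p$ and $f^pe_\sigma=0$. So the values of $f^{[p]}e_\sigma$ are divisible by $p$. Their absolute values are at most $b$, and hence they are zero. The same holds for $f^{[p]}\mathbf 1$. Thus $f^{[p]}\in J$, and it obeys the same bound.

By repetition, $f^{[m]}\in J$ for each generator $f$ and each $m\geq1$ coprime to $c=b!$. Since $f(\chi^m)=f^{[m]}(\chi)$, we obtain
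$$\chi\in V\ \Longrightarrow\ \chi^{1+cj}\in V\quad(j=0,1,2,\dots).\tag{1}$$

Let $W$ be a component of $V$, and take $\chi\in W$ lying in no other component. The Zariski closure $H$ of the semigroup $\{\chi^{cj}:j\ge0\}$ is an algebraic subgroup. By (1), $\chi H\subseteq V$. The identity component $H^0$ is a torus. The coset $\chi H^0$ is irreducible and contains $\chi$, so it lies in $W$.

Some positive power $\chi^e$ belongs to $H^0$. A torus is divisible, so $\psi^e=\chi^e$ for some $\psi\in H^0$. Then $\chi\psi^{-1}$ lies in $W$ and has finite order. Q.E.D.

**THEOREM 1.** In an exact homogeneous grammar, every periodic face contains a periodic feasible variant. Consequently, for every periodic signal $q$ there is a periodic $z\in X$ with $F(q,z)=K(q)$.

*Proof.* By Lemma 1, every periodic face meets $X$, and the second statement follows from the first. Let $E$ be a $\Lambda$-periodic face. We use induction on $\dim_*E$.

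If $\dim_*E=0$, then $M(E)$ is finite-dimensional over $\mathbb Q$. Finitely many coordinates therefore determine a point of $X\cap E$, so this set is finite. The group $\Lambda$ permutes it, and all its points are periodic.

Let $\dim_*E\ge1$. By Lemma 2, there is an $N$ such that every component of $V(E,\Lambda)$ contains a character of order dividing $N$. Put $\Lambda'=N\Lambda$. Then
$$\text{every component of }V(E,\Lambda')\text{ contains the trivial character.}\tag{2}$$

Take an extreme point $\alpha$ of the polytope $E^{\Lambda'}$. Let $E'\subseteq E$ be the $\Lambda'$-periodic face defined by all inequalities tight at $\alpha$. It meets $X$, so $M'=M(E')$ is defined. Let $I$ be the ideal of $\mathbb Q[\Lambda']$ generated by the elements $x^\gamma-1$. We claim that
$$M'=\mathbb Q\mathbf 1+IM'.\tag{3}$$

Otherwise there is a nonzero linear functional $\eta$ on $M'$ vanishing on $\mathbf 1$ and on $IM'$. The vector $\eta(\sigma):=\eta(e_\sigma)$ is then nonzero and $\Lambda'$-periodic. If $\ell=c_0+\sum c_\sigma\alpha(\sigma)$ is tight at $\alpha$, then $c_0\mathbf 1+\sum c_\sigma e_\sigma=0$ in $M'$. Hence $\sum c_\sigma\eta(\sigma)=0$. The other inequalities are bounded away from zero at $\alpha$. So $\alpha\pm\tau\eta\in E^{\Lambda'}$ for small $\tau>0$, contrary to the choice of $\alpha$. This proves (3).

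By (3), the finitely generated module $\bar M=M'/\mathbb Q\mathbf 1$ satisfies $I\bar M=\bar M$. Nakayama's lemma gives $g\in1+I$ with $g\bar M=0$. Thus $gM'\subseteq\mathbb Q\mathbf 1$, and $Ig$ annihilates $M'$. Also $M'$ is a quotient of $M(E)$. Therefore
$$V(E',\Lambda')\subseteq\{\text{trivial character}\}\ \cup\ \{\chi\in V(E,\Lambda'):\ g(\chi)=0\}.$$

The polynomial $g$ equals $1$ at the trivial character. By (2), it does not vanish identically on any component of $V(E,\Lambda')$. Hence $\dim_*E'<\dim_*E$. By induction $E'$, and with it $E$, contains a periodic feasible variant. Q.E.D.

For an exact grammar and a rational periodic signal, an optimal image on the infinite field can now be found in finite time. One computes $K(q)$ and examines periodic variants until that value is reached.

**Corollary 1.** Every exact homogeneous grammar generates a periodic image. In particular, no perfect homogeneous grammar generates exactly the set of Robinson's tilings [6], whatever description layers it uses.

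Thus the completeness of perfect grammars, established in [1] for finite fields, fails in the class of homogeneous grammars.

The induction used only that $\mathcal L$ consists of translates of finitely many rational inequalities, that these confine $\alpha$ to $[0,1]^\Sigma$, and that every periodic face has a $0/1$ point. It therefore applies to any such system. Here is one application outside grammars.

**Corollary 2.** Let a graph on $\mathbb Z^d\times\{1,\dots,k\}$ be invariant under translations and have finite degrees. If its finite induced subgraphs are perfect graphs and its clique number is $\omega$, then it has a periodic proper coloring with $\omega$ colors.

*Proof.* Take the inequalities $\alpha\ge0$ and $\sum_{v\in Q}\alpha(v)\le1$ for all cliques $Q$. On any finite induced subgraph, a solution is a mixture of stable sets [17]. By compactness, every periodic face has a $0/1$ point. The constant vector $1/\omega$ makes all cliques of size $\omega$ tight. So there is a periodic stable set meeting all these cliques. Remove it and use induction on $\omega$. Q.E.D.

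## RANDOM SIGNALS AND THEIR PERIODIC CONTINUATION

**Definition 3.** Let $\xi=(\xi_s)_{s\in\mathbb Z^d}$ be independent standard normal variables. A random signal is *noise-generated* if it has the form $q=\Phi(\xi)$, where $\Phi$ is measurable, commutes with translations, and takes values in $[-1,1]^\Sigma$.

In the language of ergodic theory, $q$ is a bounded factor of an i.i.d. field. Normality is no restriction, since any distribution on a Euclidean space is an image of the normal one. The definition covers identically distributed independent weights, filtered noise, and noisy observations of a random ideal image that is itself a factor of an i.i.d. field.

It also covers a periodic ideal image observed through identically distributed independent noise. For this, regard one period cube as a single site. The periodic faces are unchanged, so exactness is preserved.

Assume $X\ne\emptyset$, and let $F_n^*(q)$ be the greatest similarity of a feasible variant of $G_n$. Cutting $B_n$ into cubes of side $m$ gives
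$$n^{-d}\,\mathbf EF_n^*\le m^{-d}\,\mathbf EF_m^*+O(m/n).$$
Hence the optimal similarity per site exists:
$$\lambda=\lim_n n^{-d}\,\mathbf EF_n^*=\inf_n n^{-d}\,\mathbf EF_n^*.$$
Let $q^{[N]}$ be the $N\mathbb Z^d$-periodic signal that agrees with $q$ on $B_N$.

**THEOREM 2.** Let $G$ be any homogeneous grammar with $X\neq\emptyset$, and let $q$ be noise-generated. For every $\varepsilon>0$ and every positive integer $L$, there is a multiple $N$ of $L$ such that
$$\mathbf E\,K(q^{[N]})\ge\lambda-\varepsilon.$$

The difficulty is that a good solution on a cube does not close up periodically. We shall correct a suitable fractional solution near the boundary of the cube while preserving every inequality.

*Proof.* Call $q$ *smooth* if each $q(\sigma)$ is a Lipschitz function of finitely many $\xi_s$. Every noise-generated signal can be approximated by smooth ones $q'$, with $\sup_\sigma\mathbf E|q(\sigma)-q'(\sigma)|$ arbitrarily small. Both $\lambda$ and $\mathbf EK(q^{[N]})$ change by at most $\kappa$ times this quantity. So we may assume that $q$ is smooth.

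Then the restriction of $q$ to any finite set of sites is a $D_0$-Lipschitz function of $\xi$ in Euclidean norms, with $D_0$ independent of the set. We may also assume $\varepsilon<1$. It suffices to obtain the bound $\lambda-C\varepsilon$, with $C$ depending only on $G$.

*1. Choice of a face.* The nonempty compact set $X$ carries translation-invariant probability measures. There are finitely many inequalities up to translation. By mixing finitely many invariant measures, we obtain one whose mean $\mu^0\in P$ has this property: each $\ell$ tight at $\mu^0$ vanishes almost surely under every invariant measure.

Let $E_0$ be the face defined by the inequalities tight at $\mu^0$, and put $X_0=X\cap E_0$. Every invariant measure is carried by $X_0$. Fix $c_0>0$ such that $\ell(\mu^0)\ge c_0$ for all inequalities not tight at $\mu^0$.

For every cube $B$ we have
$$\mathbf E\max_{z\in X_0}F_B(q,z)\ge\lambda|B|.\tag{4}$$
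Indeed, extend an optimal variant of $G_n$ arbitrarily to the whole field. Translate it together with $q$ so that a uniformly chosen site of $B_n$ goes to the origin. Any weak limit of these laws is the law of a stationary pair $(q,z)$ in which $q$ has its given law, $z\in X$ almost surely, and $\mathbf EF_{\{0\}}(q,z)=\lambda$. By stationarity $z\in X_0$ almost surely, and (4) follows.

*2. A fractional solution with small fluctuations.* For a finite set of sites $U$, let $C_U$ be the convex hull of the restrictions of $X_0$ to $U$. For a cube $B$, let $\alpha^B$ maximize
$$F_B(q,\alpha)-\varepsilon\|\alpha\|_2^2\quad\text{over }C_B .$$
This point is the Euclidean projection onto $C_B$ of the restriction of $q/(2\varepsilon)$. It is therefore a $D$-Lipschitz function of $\xi$, with $D=D_0/(2\varepsilon)$. Since $\|\alpha\|_2^2\le k|B|$ on $C_B$, (4) gives
$$\mathbf EF_B(q,\alpha^B)\ge(\lambda-k\varepsilon)|B|.$$

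Let $\alpha_m(\sigma)$ be the mean of $\alpha^B(\sigma)$ over the cubes of side $m$ containing $s(\sigma)$. The pair $(q,\alpha_m)$ is stationary, with expected similarity at least $\lambda-k\varepsilon$ per site. Along a subsequence, every $\alpha_m(\sigma)$ converges weakly in $L^2$ to a random variable $\alpha(\sigma)$. Then $\mu=\mathbf E\alpha$ is translation-invariant, and
$$\mathbf EF_U(q,\alpha)\ge(\lambda-k\varepsilon)|U|.\tag{5}$$

On a fixed finite $U$, the vector $\alpha_m$ differs by $O(1/m)$ from the mean of $\alpha^B$ over the cubes of side $m$ containing all of $U$. That mean is a $D$-Lipschitz function of $\xi$ with values in $C_U$. By Mazur's lemma, the restriction of $\alpha$ to $U$ is an almost sure limit of convex combinations of these means, and the combinations have the same two properties.

In particular, $\alpha$ lies almost surely in the closed convex hull of $X_0$, and so does $\mu$. Put $\eta=\alpha-\mu$. The Gaussian concentration inequality, followed by bounded convergence, gives
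$$\mathbf E\exp\Big(\sum_\sigma u(\sigma)\eta(\sigma)\Big)\le\exp\big(D^2\|u\|_2^2/2\big)\tag{6}$$
for every finitely supported real vector $u$.

*3. Parametrization of the equations.* Let $R=\mathbb R[\mathbb Z^d]$, and let $M$ be the real span of $\mathbf 1$ and the functions $e_\sigma$ on $X_0$. Every finite affine relation valid on $X_0$ holds at $\alpha$ and at $\mu$. So $\eta$ defines a linear functional on $M$, with
$$\eta(\mathbf 1)=0,\qquad\eta(e_\sigma)=\eta(\sigma),\qquad|\eta(\sigma)|\le1.$$

Choose a maximal $R$-linearly independent family $m_1,\dots,m_\rho$ in $M$, possibly empty. The quotient of $M$ by its span is a finitely generated torsion module. Hence there are a nonzero $f\in R$ and $R$-linear maps $a_i:M\to R$ such that
$$fm=\sum_i a_i(m)\,m_i\qquad(m\in M).$$
Since $(x^\gamma-1)\mathbf 1=0$ and $R$ is a domain, $a_i(\mathbf 1)=0$. Since $a_i(e_{\sigma+\gamma})=x^\gamma a_i(e_\sigma)$, the polynomials $a_i(e_\sigma)$ have bounded coefficients, supported within a fixed distance $r_0$ of $s(\sigma)$.

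Write $[g]_\gamma$ for the coefficient of $x^\gamma$ in $g$. Any real array $h(i,\gamma)$ defines a linear functional
$$\zeta_h(m)=\sum_{i,\gamma}[a_i(m)]_\gamma\,h(i,\gamma)$$
on $M$, which vanishes on $\mathbf 1$. We write $\zeta_h(\sigma)=\zeta_h(e_\sigma)$. Whatever $h$ may be, adding this vector to a point does not change the value of any $\ell$ that vanishes on $X_0$.

Scale $f$ and the $a_i$ so that $|f|\le1$ on the unit torus, and put $f^*(x)=f(x^{-1})$. Define
$$p_n=(1-ff^*)^n,\qquad w_n=f^*\sum_{j<n}(1-ff^*)^j,\qquad\text{so that }fw_n=1-p_n .$$
For some $\theta>0$, the coefficient vectors satisfy
$$\|w_n\|_1=O(n^{1+d/2}),\qquad\|p_n\|_2^2=O(n^{-\theta}).\tag{7}$$

For the first bound, $w_n$ has $O(n^d)$ terms and $|w_n|\le n$ on the torus. Apply Parseval's identity and the Cauchy–Schwarz inequality.

For the second, the subset of the torus where $|f|\le\tau$ has measure $O(\tau^{\theta'})$ for some $\theta'>0$. This follows by induction on $d$. Up to a monomial, $f$ is a polynomial of some degree $e$ in the last variable, and we may assume $e\ge1$. If $|f|\le\tau$, then either its leading coefficient has modulus at most $\sqrt\tau$, or the last variable is within $\tau^{1/(2e)}$ of one of the $e$ roots. Now split the integral $\|p_n\|_2^2=\int(1-|f|^2)^{2n}$ at $|f|=n^{-1/4}$.

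Take $h(i,\gamma)=\eta(x^\gamma w_nm_i)$. By (7), $h=O(n^{1+d/2})$ uniformly. Moreover,
$$\zeta_h(\sigma)=\eta(w_nfe_\sigma)=\eta(\sigma)-\eta(p_ne_\sigma).\tag{8}$$

*4. Closing the cube.* Put $N=Ln^{d+2}$, and define
$$\varphi(\gamma)=\min\Big\{1,\ n^{-d-1}\max\big\{0,\ \operatorname{dist}(\gamma,\mathbb Z^d\setminus B_N)-r_0\big\}\Big\}.$$
This function equals $1$ on all but a fraction $O(1/n)$ of $B_N$. Let $\zeta$ be the vector associated with the array $\varphi(\gamma)h(i,\gamma)$. It vanishes outside $B_N$. The function $\varphi$ varies by $O(n^{-d-1})$ over distance $r_0$, so (8) gives
$$\zeta(\sigma)=\varphi(s(\sigma))\big(\eta(\sigma)-\eta(p_ne_\sigma)\big)+O(n^{-d/2}).$$

Fix $\delta>0$. By (6) and (7), the probability that $|\eta(p_ne_\sigma)|>\delta$ is at most $2\exp(-c'n^\theta)$, with $c'>0$ independent of $n$ and $\sigma$. The number of vertices in $B_N$ is polynomial in $n$. Therefore, with probability $1-o(1)$,
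$$|\zeta(\sigma)-\varphi(s(\sigma))\eta(\sigma)|\le2\delta\quad\text{for all }\sigma.\tag{9}$$

Suppose that (9) holds. Let $\tilde\zeta$ be the sum of the translates of $\zeta$ by $N\mathbb Z^d$; these have disjoint supports. Consider the periodic vector
$$\tilde\alpha=\varepsilon\mu^0+(1-\varepsilon)(\mu+\tilde\zeta).$$
If $\ell$ is tight at $\mu^0$, then $\ell$ and all its translates vanish on $X_0$. By step 3, $\ell(\tilde\alpha)=0$.

Let $\ell$ be any other inequality. If its sites lie in one period cube, we may take that cube to be $B_N$. On these sites $\mu+\tilde\zeta$ is within $2\delta+o(1)$ of
$$(1-\varphi_0)\mu+\varphi_0\alpha\in P,$$
where $\varphi_0$ is the value of $\varphi$ at one of the sites. If its sites meet two period cubes, each is within distance $r$ of the complement of its own cube. The same estimate then holds with $\varphi_0=0$.

Thus, for large $n$, we have $\ell(\mu+\tilde\zeta)\ge-C_1\delta$, where $C_1$ depends only on $\mathcal L$. Choose $\delta=\min(\varepsilon,\varepsilon c_0/C_1)$. Then $\ell(\tilde\alpha)\ge\varepsilon c_0-C_1\delta\ge0$. So $\tilde\alpha\in P$.

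At the sites where $\varphi=1$, each coordinate of $\tilde\alpha$ is within $3\varepsilon$ of that of $\alpha$. Hence (9) implies
$$K(q^{[N]})\ge N^{-d}F_{B_N}(q,\tilde\alpha)\ge N^{-d}F_{B_N}(q,\alpha)-3\kappa\varepsilon-o(1).$$
All mean similarities lie in $[-k,k]$, so the failure of (9) contributes $o(1)$ to the expectation. By (5),
$$\mathbf EK(q^{[N]})\ge\lambda-(k+3\kappa)\varepsilon-o(1).$$
Q.E.D.

## LOCAL RECOGNITION OF REAL IMAGES

Divide the sites into *blocks*, the translates of $B_L$ by $L\mathbb Z^d$. The *rim* of a block consists of its cells whose sites are within distance $r$ of another block. Fix a periodic feasible variant $z^0$, called the *scaffold*.

The *block algorithm* keeps the symbols of $z^0$ on all rims. In each block it selects a filling of greatest similarity among those that are feasible within the block and agree with $z^0$ on its rim. Ties are broken by a fixed order.

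A filling always exists, because $z^0$ supplies one. Adjacent cells in different blocks both belong to rims, so the output is feasible for every signal. The blocks exchange no information.

On a finite field $B_n$, one gives weight zero to the vertices outside it and restricts the output. This affects only $O(Ln^{d-1})$ cells. With one processor per block, the running time is independent of $n$.

The quality of the output depends on the scaffold. For dominoes, for example, a brick-wall scaffold admits no filling other than its own. The next theorem shows that a good scaffold exists.

**THEOREM 3.** Let $G$ be an exact homogeneous grammar, in particular a noncontradictory perfect one. Let $q$ be a noise-generated signal, and let $\varepsilon>0$. There are a block size $L$ and a scaffold, depending only on $G$, $\varepsilon$ and the law of $q$, such that the output $z$ of the block algorithm satisfies
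$$\limsup_{n\to\infty}\ n^{-d}\big(F_n^*(q)-F_{B_n}(q,z)\big)\le\varepsilon\quad\text{almost surely}.$$
If the weights at different sites are independent, any integer $L\ge9drk^3\varepsilon^{-2}\ln A$ may be used.

*Proof.* Let $\mathcal U$ be the set of labelings of the rim of $B_L$ that admit a filling. Then
$$\ln|\mathcal U|\le2drkL^{d-1}\ln A.$$
For $u\in\mathcal U$ and a block $Q$, let $\Psi_Q(u,q)$ be the greatest similarity of a filling of $Q$ with rim labeling $u$. Its expectation $\bar\Psi(u)$ does not depend on $Q$. Put
$$Y_Q=L^{-d}\max_{u\in\mathcal U}\big(\Psi_Q(u,q)-\bar\Psi(u)\big),\qquad\Delta_L=\mathbf EY_Q .$$

We first show that $\Delta_L\to0$. If each of $m$ random variables $S$ satisfies $\mathbf Ee^{\tau S}\le e^{v\tau^2/2}$ for all real $\tau$, then their expected maximum is at most $\sqrt{2v\ln m}$ [16].

When the sites are independent, changing the weights at one site changes $\Psi_Q$ by at most $2k$. The bounded differences inequality gives $v=k^2L^d$, and hence
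$$\Delta_L\le2\sqrt{drk^3(\ln A)/L}.\tag{10}$$
For a smooth signal, $\Psi_Q(u,q)$ is a Lipschitz function of $\xi$ with constant $D_0\sqrt{kL^d}$. Gaussian concentration again gives $\Delta_L=O(L^{-1/2})$. Replacing $q$ by $q'$ changes $\Delta_L$ by at most $2\kappa\sup_\sigma\mathbf E|q(\sigma)-q'(\sigma)|$, uniformly in $L$. So $\Delta_L\to0$ for every noise-generated signal.

Fix $L$ with $\Delta_L\le2\varepsilon/3$. In the independent case, (10) shows that every $L$ named in the theorem qualifies.

By Theorem 2, some multiple $N$ of $L$ satisfies $\mathbf EK(q^{[N]})\ge\lambda-\varepsilon/3$. Let $Y$ be the mean of $Y_Q$ over the blocks in $B_N$. Then
$$\mathbf E\big(K(q^{[N]})-Y\big)\ge\lambda-\varepsilon.$$
So there is one realization $q_0$ of the signal for which
$$K(q_0^{[N]})-Y(q_0)\ge\lambda-\varepsilon.$$

Theorem 1 provides a periodic feasible variant $z^0$ with $F(q_0^{[N]},z^0)=K(q_0^{[N]})$. We take it as the scaffold. Let $u_Q$ be its labeling of the rim of $Q$, and let $H$ be the mean of $L^{-d}\bar\Psi(u_Q)$ over a period. For every block,
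$$F_Q(q_0^{[N]},z^0)\le\Psi_Q(u_Q,q_0^{[N]})\le\bar\Psi(u_Q)+L^d\,Y_Q(q_0^{[N]}).$$
Averaging over a common period gives $K(q_0^{[N]})\le H+Y(q_0)$. Hence $H\ge\lambda-\varepsilon$.

The scaffold is now fixed. On a fresh random signal $q$, the algorithm obtains similarity $\Psi_Q(u_Q,q)$ in block $Q$. The field $\xi$ is ergodic under every subgroup $\Lambda$. The ergodic theorem therefore gives
$$n^{-d}F_{B_n}(q,z)\to H\quad\text{almost surely}.$$

Finally, cut $B_n$ into cubes of side $m$ and apply the ergodic theorem to their optimal similarities. This gives $\limsup_n n^{-d}F_n^*\le m^{-d}\mathbf EF_m^*$ almost surely, for every $m$. So this upper limit is at most $\lambda$, and the theorem follows. Q.E.D.

**Corollary 3.** Let $G$ be exact. Let the weights at different sites be independent and identically distributed, taking finitely many rational values with rational probabilities. Then $\lambda$ can be computed to any prescribed accuracy, and a scaffold for any rational $\varepsilon>0$ can be found by an algorithm.

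*Proof.* The numbers $m^{-d}\mathbf EF_m^*$ are computable upper bounds with infimum $\lambda$. The numbers $H$, taken over all block sizes and scaffolds, are computable lower bounds, because the output is feasible. By the preceding proof their supremum is $\lambda$. Enumerate both lists until an upper and a lower bound differ by less than $\varepsilon$. Q.E.D.

Neither hypothesis of Theorem 3 can simply be omitted. Without exactness, Robinson's grammar has no scaffold. In fact, no deterministic rule commuting with a subgroup $\Lambda$ can give a feasible answer to the zero signal in that grammar.

Stationarity and ergodicity of the signal are also insufficient. Take $d=2$ and the perfect grammar whose images have constant rows of zeros or ones. Give the symbol $1$ a weight $\pm1$, chosen by a fair coin independently for each row, and give the symbol $0$ weight zero. Then $\lambda=1/2$. A rule of bounded radius that is feasible for every input must ignore its input, because distant cells of a row see disjoint windows and must agree. Its expected similarity is zero.

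Two questions remain open. We have given no useful bound on the period of the scaffold; Example 3 shows that it can be superpolynomial in the size of the grammar. We also do not know whether a periodic image must exist when exactness is assumed only for weights on the visual field. For perfect grammars the second question does not arise, since they are exact for weights in all layers.

## LITERATURE CITED

1. M. I. Schlesinger, "Syntactic analysis of two-dimensional visual signals in the presence of noise," Kibernetika, No. 4, 113–130 (1976); English translation: Cybernetics, 12, 612–628.
2. T. Werner, "A linear programming approach to max-sum problem: a review," IEEE Trans. Pattern Anal. Mach. Intell., 29, 1165–1179 (2007).
3. V. Kolmogorov, J. Thapper, and S. Živný, "The power of linear programming for general-valued CSPs," SIAM J. Comput., 44, 1–36 (2015).
4. H. Wang, "Proving theorems by pattern recognition II," Bell System Tech. J., 40, 1–41 (1961).
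5. R. Berger, "The undecidability of the domino problem," Mem. Amer. Math. Soc., No. 66 (1966).
6. R. M. Robinson, "Undecidability and nonperiodicity for tilings of the plane," Invent. Math., 12, 177–209 (1971).
7. B. Kitchens and K. Schmidt, "Periodic points, decidability and Markov subgroups," in: Lecture Notes in Math., Vol. 1342, Springer (1988), pp. 440–454.
8. H. Chen, "Periodic constraint satisfaction problems: tractable subclasses," Constraints, 10, 97–113 (2005).
9. S. Bhattacharya, "Periodicity and decidability of tilings of $\mathbb Z^2$," Amer. J. Math., 142, 255–266 (2020).
10. R. Greenfeld and T. Tao, "A counterexample to the periodic tiling conjecture," Ann. of Math., 200, 301–363 (2024).
11. J.-R. Chazottes, J.-M. Gambaudo, and F. Gautero, "Tilings of the plane and Thurston semi-norm," Geom. Dedicata, 173, 129–142 (2014).
12. B. S. Baker, "Approximation algorithms for NP-complete problems on planar graphs," J. ACM, 41, 153–180 (1994).
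13. K. Jung and D. Shah, "Local algorithms for approximate inference in minor-excluded graphs," in: Advances in Neural Information Processing Systems, Vol. 20 (2007).
14. J. Kari and M. Szabados, "An algebraic geometric approach to Nivat's conjecture," Inform. and Comput., 271, 104481 (2020).
15. J. Wood, E. Rogers, and D. H. Owens, "Controllable and autonomous nD linear systems," Multidimens. Systems Signal Process., 10, 33–70 (1999).
16. S. Boucheron, G. Lugosi, and P. Massart, Concentration Inequalities, Oxford University Press (2013).
17. V. Chvátal, "On certain polytopes associated with graphs," J. Combin. Theory Ser. B, 18, 138–154 (1975).
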